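\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\xopt}{x^{\mathsf{OPT}}}

\begin{document}
\title{A Short Primal-Space Proof of the Linear Convergence of DISH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit DISH, the distributed primal-dual method of Niu and Wei in which each agent chooses between gradient-type and Newton-type updates. Their main theorem states that a merit function contracts at every iteration. We give a short, self-contained proof of this contraction, with the same merit function and a larger range of stepsizes. The proof uses only the quadratic bounds on the Lagrangian in the primal variable and never differentiates the dual function. We also show that the originally printed rate needs a correction: the spectral gap $1-\gamma$ of the network must be squared. Our rate improves on the corrected one. Finally, we prove that the printed rate does hold whenever $1-\gamma\ge0.0556$, and we give a counterexample for every $1-\gamma\le1/18=0.0555\ldots$.
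\end{abstract}

\section{Introduction}
In distributed optimization, agents that hold private data minimize a common objective by exchanging messages with their neighbors. Let $\mathcal G=\{\mathcal N,\mathcal E\}$ be a connected undirected graph on $\mathcal N=\{1,\dots,n\}$ with $n\ge2$, and let agent $i$ hold a function $f_i:\RR^d\to\RR$. The \emph{consensus optimization} problem is
\begin{equation}\label{prob:consensus}
\min_{x_1,\dots,x_n\in\RR^d}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t. }x_i=x_j\text{ for }\{i,j\}\in\mathcal E.
\end{equation}
Niu and Wei \cite{dish} introduced DISH for networks in which only some agents can afford second-order computation. Each agent scales its primal and dual gradients by matrices of its own choice, and it may change them in every round. The main theorem of \cite{dish} gives a Q-linear rate that is uniform over these choices.

The original proof rests on seven lemmas and two propositions. It computes the gradient of the dual function, and then obtains smoothness and a Polyak--{\L}ojasiewicz (PL) inequality through a convex conjugate and a result of \cite{karimi}. It next derives coupled recursions for two errors and combines them through a matrix inequality.

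We show that this machinery can be removed. A dual step only adds a linear function $\langle Sx^k,\cdot\rangle$ to the Lagrangian, where $S$ is a small positive semidefinite matrix. We can therefore estimate the whole merit function at once in the primal space, and one completed square absorbs the coupling. To bound the dual gap, we evaluate the Lagrangian at one feasible point.

\vskip4pt
\noindent\textbf{Related Works.}
The algorithm, the merit function, and the linear convergence result are due to \cite{dish}. Its server-client predecessor \cite{fedhybrid} and its extension to minimax problems \cite{grand} also argue through coupled inequalities. Earlier, Hong and Luo \cite{hongluo} combined a primal and a dual gap to analyze ADMM. Weighted sums of such gaps give linear rates for gradient descent ascent under two-sided PL conditions, in the alternating \cite{yang}, continuous-time \cite{doan}, and simultaneous \cite{chen} settings. These analyses rely on regularity of the value function together with a PL inequality or an error bound for it. Another line of work uses fixed quadratic Lyapunov functions \cite{quli,alghunaim}, but does not treat update matrices that vary arbitrarily between rounds.

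We borrow three devices. Potentials that subtract a multiple of the dual function from the Lagrangian appear, for example, in \cite{zhangluo}. Inequality \eqref{eq:lower} is the textbook argument that the conjugate of a strongly convex function has a quadratic upper bound; see \cite{hul} for this duality. Completing a square as in \eqref{eq:square} is common for inexact gradient methods, as in \cite{page}. The role of the squared singular value in the curvature of the dual function is also known (see, e.g., \cite{lili}), although we know of no earlier counterexample to the rate in \cite{dish}.

\vskip4pt
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the linear convergence of DISH directly, with no auxiliary lemmas and with better constants (Theorem \ref{thm:main}).
\item We show that the rate printed in \cite{dish} is false for small spectral gaps (Proposition \ref{prop:counter}). We prove it for all other gaps, apart from an interval of length less than $5\cdot10^{-5}$ (Proposition \ref{prop:sharp}). Theorem \ref{thm:main} uses neither proposition.
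\end{itemize}

\vskip4pt
\noindent\textbf{Notations.}
The symbol $\otimes$ is the Kronecker product, and $\|\cdot\|$ is the Euclidean norm. Positive semidefinite matrices are symmetric. For such a matrix $M$ we write $\|z\|_M^2=\langle Mz,z\rangle$. If $0\preceq M\preceq cI$, then $M^2\preceq cM$, that is, $\|Mz\|^2\le c\|z\|_M^2$.

\section{Preliminaries}
This section recalls the setting of \cite{dish}.

\vskip4pt
\noindent\textbf{Equivalent Reformulation.}
We stack the local variables into $x\in\RR^{nd}$ and set $f(x)=\sum_if_i(x_i)$. The following two assumptions hold throughout.

\begin{assumption}\label{ass:Z}
The consensus matrix $Z\in\RR^{n\times n}$ is symmetric and nonnegative, with unit row sums and positive diagonal. For $i\ne j$, we have $z_{ij}>0$ exactly when $\{i,j\}\in\mathcal E$.\footnote{In \cite{dish}, the edge condition has a misprint and nonnegativity is implicit. We follow the authors' later statement in \cite{grand}.}
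\end{assumption}

\begin{assumption}\label{ass:f}
There are constants $0<s\le\ell$ such that every $f_i$ is twice differentiable with $sI\preceq\nabla^2f_i\preceq\ell I$.
\end{assumption}

Let $\gamma$ be the second largest eigenvalue of $Z$, and put $\sigma=1-\gamma$ and $W=(I_n-Z)\otimes I_d$. By the Perron--Frobenius theorem, the null space of $W$ consists of the consensus vectors, and all other eigenvalues of $W$ lie in $[\sigma,2]$ with $\sigma>0$. Thus Problem \ref{prob:consensus} asks to minimize $f(x)$ subject to $Wx=0$, and we call its solution $\xopt$. If $\Pi$ is the orthogonal projection onto the range of $W$, then
\begin{equation}\label{eq:W}
\sigma^2\Pi\preceq W^2\preceq4I.
\end{equation}

\vskip4pt
\noindent\textbf{Augmented Lagrangian and Dual Problem.}
For a fixed $\mu\ge0$, define
\[
L(x,\lambda)=f(x)+\langle\lambda,Wx\rangle+\frac\mu2\|x\|_W^2,\qquad g(\lambda)=\min_xL(x,\lambda).
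\]
The dual function $g$ has a maximizer $\lambda^*$ with $g(\lambda^*)=f(\xopt)$. Indeed, $g(\lambda)\le L(\xopt,\lambda)=f(\xopt)$ for all $\lambda$. Equality holds when $W\lambda=-\nabla f(\xopt)$, and this equation is solvable because $\nabla f(\xopt)$ is orthogonal to the null space of $W$.

\section{Algorithm}
Starting from any $x^0,\lambda^0\in\RR^{nd}$, DISH \cite{dish} performs the updates
\begin{equation}\label{eq:dish}
x^{k+1}=x^k-AP^k\nabla_xL(x^k,\lambda^k),\qquad\lambda^{k+1}=\lambda^k+BQ^kWx^k.
\end{equation}
Here $AP^k$ and $BQ^k$ are block diagonal with blocks $a_iP_i^k$ and $b_iQ_i^k$, where $a_i,b_i>0$ are the stepsizes of agent $i$. The update matrices are arbitrary, subject to bounds
\[
0\prec\underline p_iI\preceq P_i^k\preceq\overline p_iI,\qquad0\prec\underline q_iI\preceq Q_i^k\preceq\overline q_iI.
\]
Gradient-type updates use the identity. Newton-type updates use $P_i^k=(\nabla^2f_i(x_i^k)+\mu I)^{-1}$ or $Q_i^k=\nabla^2f_i(x_i^k)+\mu I$. We set $\ua=\min_ia_i\underline p_i$ and $\ub=\min_ib_i\underline q_i$.

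\section{Theoretical Convergence}
This section states the main theorem and gives its complete proof.

\vskip4pt
\noindent\textbf{Properties of the Primal Function.}
Let $\ell_L=\ell+2\mu$. For any $\lambda$, the function $\phi=L(\cdot,\lambda)$ has Hessian $\nabla^2f+\mu W$, which lies between $sI$ and $\ell_LI$. By Taylor's theorem, for all $z$ and $w$,
\begin{equation}\label{eq:quad}
\frac s2\|z-w\|^2\le\phi(z)-\phi(w)-\langle\nabla\phi(w),z-w\rangle\le\frac{\ell_L}2\|z-w\|^2.
\end{equation}
We need no other property of the objective.

\vskip4pt
\noindent\textbf{Merit Function.}
Following \cite{dish}, we measure progress by the dual optimality gap $\Delta_\lambda^k=g(\lambda^*)-g(\lambda^k)\ge0$ and the primal tracking error $\Delta_x^k=L(x^k,\lambda^k)-g(\lambda^k)\ge0$, combined as
\begin{equation}\label{eq:merit}
\Delta^k=9\Delta_\lambda^k+\Delta_x^k=9g(\lambda^*)+L(x^k,\lambda^k)-10g(\lambda^k).
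\end{equation}

\vskip4pt
\noindent\textbf{Linear Convergence of DISH.}
The theorem in \cite{dish} assumes
\begin{equation}\label{eq:oldsteps}
a_i\le\frac1{2\overline p_i(s/16+\ell_L)},\qquad b_i\le\frac{\min\{s/64,\ \ua s^2/60\}}{\overline q_i},
\end{equation}
and asserts that $\Delta^{k+1}\le(1-\rho_0)\Delta^k$ with
\begin{equation}\label{eq:oldrate}
\rho_0=\min\Big\{\frac{(1-\gamma)\ub}{9(\ell+4\mu)},\ \frac{s\ua}2\Big\}.
\end{equation}
Section \ref{sec:example} shows that $1-\gamma$ must be squared for this to hold on all networks. The next theorem contains the statement so corrected, under weaker conditions and with a better rate. It also gives \eqref{eq:oldrate} as printed when $1-\gamma\ge1/10$.

\begin{theorem}[Linear Convergence of DISH]\label{thm:main}
Let Assumptions \ref{ass:Z} and \ref{ass:f} hold, let $\mu\ge0$, and suppose that for every $i\in\mathcal N$,
\begin{equation}\label{eq:steps}
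0<a_i\le\frac1{2\overline p_i\ell_L},\qquad0<b_i\le\frac{\ua s^2}{60\overline q_i}.
\end{equation}
Then the iterates \eqref{eq:dish} satisfy $\Delta^{k+1}\le(1-\rho)\Delta^k$ for all $k\ge0$, where
\[
\rho=\min\Big\{\frac{10(1-\gamma)^2\ub}{9(\ell+2\mu)},\ \frac{7s\ua}{12}\Big\}.
\]
\end{theorem}

\begin{proof}
Fix $k$. Let $\phi=L(\cdot,\lambda^k)$, let $y$ be its minimizer, and write
\[
x=x^k,\qquad u=\nabla\phi(x),\qquad M=AP^k,\qquad S=WBQ^kW.
\]
The updates say that $x^{k+1}=x-Mu$ and $L(\cdot,\lambda^{k+1})=\phi+\langle Sx,\cdot\rangle$. By \eqref{eq:W}, \eqref{eq:steps}, and $s\le\ell_L$,
\begin{equation}\label{eq:MS}
\ua I\preceq M\preceq\frac1{2\ell_L}I,\qquad\ub\sigma^2\Pi\preceq S\preceq\frac{\ua s^2}{15}I\preceq\frac s{30}I.
\end{equation}

\noindent\textit{Step 1: Bounding the New Values of $L$ and $g$.}
We use the upper bound in \eqref{eq:quad} at $w=x$, the inequality $-\langle Sx,Mu\rangle\le\frac s4\|Mu\|^2+\frac1s\|Sx\|^2$, and $(\frac{\ell_L}2+\frac s4)\|Mu\|^2\le\frac38\|u\|_M^2$. They give
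\begin{equation}\label{eq:upper}
L(x^{k+1},\lambda^{k+1})=\phi(x-Mu)+\langle Sx,x-Mu\rangle\le\phi(x)-\frac58\|u\|_M^2+\|x\|_S^2+\frac1s\|Sx\|^2.
\end{equation}
The lower bound in \eqref{eq:quad} at $w=y$ gives
\begin{equation}\label{eq:lower}
g(\lambda^{k+1})\ge\min_z\Big\{\phi(y)+\frac s2\|z-y\|^2+\langle Sx,z\rangle\Big\}=g(\lambda^k)+\langle Sx,y\rangle-\frac1{2s}\|Sx\|^2.
\end{equation}

\noindent\textit{Step 2: Completing the Square.}
By \eqref{eq:merit}, subtracting ten times \eqref{eq:lower} from \eqref{eq:upper} yields
\begin{equation}\label{eq:R}
\Delta^{k+1}-\Delta^k\le-\frac58\|u\|_M^2+R,\qquad R=\|x\|_S^2-10\langle Sx,y\rangle+\frac6s\|Sx\|^2.
\end{equation}
Since $\frac6s\|Sx\|^2\le4\|x\|_S^2$ by \eqref{eq:MS},
\begin{equation}\label{eq:square}
R\le5\|x-y\|_S^2-5\|y\|_S^2\le\frac{\ua s^2}3\|x-y\|^2-5\ub\sigma^2\|\Pi y\|^2.
\end{equation}

\noindent\textit{Step 3: Returning to the Two Errors.}
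We have $\Delta_x^k=\phi(x)-\phi(y)$. The lower bound in \eqref{eq:quad}, at $w=y$ and at $w=x$, shows that
\[
\frac s2\|x-y\|^2\le\Delta_x^k\le\langle u,x-y\rangle-\frac s2\|x-y\|^2\le\frac1{2s}\|u\|^2.
\]
The point $\bar y=y-\Pi y$ satisfies $W\bar y=0$, so $g(\lambda^*)\le L(\bar y,\lambda^*)=\phi(\bar y)$. The upper bound in \eqref{eq:quad} at $w=y$ then shows that
\[
\Delta_\lambda^k\le\phi(\bar y)-\phi(y)\le\frac{\ell_L}2\|\Pi y\|^2.
\]
Inserting these bounds and $M\succeq\ua I$ into \eqref{eq:R} and \eqref{eq:square}, we obtain
\[
\Delta^{k+1}-\Delta^k\le-\Big(\frac54-\frac23\Big)s\ua\,\Delta_x^k-\frac{10\sigma^2\ub}{\ell_L}\Delta_\lambda^k\le-\rho\Delta^k.\qedhere
\]
\end{proof}

Convergence of the primal iterates follows, as shown in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:primal}
Under the hypotheses of Theorem \ref{thm:main}, $\|x^k-\xopt\|^2\le\frac{20}{9s}(1-\rho)^k\Delta^0$ for all $k\ge0$.
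\end{corollary}

The corresponding corollary in \cite{dish} has a constant of at least $4/s$ in place of $20/(9s)$.

\section{An Example and the Dependence on the Network}\label{sec:example}
This section examines the printed rate \eqref{eq:oldrate} on a problem that can be solved by hand.

\vskip4pt
\noindent\textbf{Setup.}
Take $n=2$, $d=1$, $\mu=0$, and $f_i(x_i)=x_i^2/2$, so that $s=\ell=1$. Both update types give $P_i^k=Q_i^k=1$, and we take all bounds on these matrices equal to $1$. For $0<\sigma<1$, let
\[
Z=\begin{pmatrix}1-\sigma/2&\sigma/2\\ \sigma/2&1-\sigma/2\end{pmatrix},\qquad a_i=a=\frac14,\qquad b_i=b=\frac1{240}.
\]
Then $1-\gamma=\sigma$, both assumptions and \eqref{eq:oldsteps} hold, and $\rho_0=\sigma b/9$. With $v=(1,-1)^\intercal$, we start from $\lambda^0=v$ and $x^0=-\sigma v$.

\vskip4pt
\noindent\textbf{Results and Conclusions.}
For small $\sigma$, the first iteration already violates the printed rate.

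\begin{proposition}\label{prop:counter}
In this setup, $\Delta^1>(1-2b\sigma^2)\Delta^0$. In particular, $\Delta^1>(1-\rho_0)\Delta^0$ whenever $\sigma\le1/18$.
\end{proposition}
\begin{proof}
Here $Wv=\sigma v$, the minimizer of $L(\cdot,\lambda)$ is $-W\lambda$, and $g(\lambda)=-\frac12\|W\lambda\|^2$. Hence $\Delta_x^0=0$ and $\Delta^0=9\sigma^2$. The dual update gives $\lambda^1=(1-b\sigma^2)v$, so
\[
\Delta^1\ge9\Delta_\lambda^1=(1-b\sigma^2)^2\Delta^0>(1-2b\sigma^2)\Delta^0.
\]
Finally, $2b\sigma^2\le\sigma b/9$ when $\sigma\le1/18$.
\end{proof}

The discrepancy comes from the PL constant of $-g$, which \cite{dish} states as $\sigma/\ell_L$. In the example, $\|\nabla g(v)\|^2=2\sigma^2(g(\lambda^*)-g(v))$, so the constant cannot exceed $\sigma^2/\ell_L$. With this value, the argument of \cite{dish} gives the rate $\min\{\sigma^2\ub/(9\ell_L),\ s\ua/2\}$. Theorem \ref{thm:main} improves both entries.

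Proposition \ref{prop:counter} also shows that the factor $10$ in Theorem \ref{thm:main} cannot be raised to $18$. A finer choice of square in Step 2, given in Appendix \ref{app:sharp}, approaches this limit as $\sigma\to0$.

\begin{proposition}\label{prop:sharp}
Theorem \ref{thm:main} remains true with the factor $10$ in $\rho$ replaced by $18-2\sigma^2$. Consequently, $\Delta^{k+1}\le(1-\rho_0)\Delta^k$ holds under \eqref{eq:oldsteps} whenever $1-\gamma\ge0.0556$.
\end{proposition}

\section{Final Remarks and Future Work}
We have derived the linear convergence of DISH from the quadratic bounds \eqref{eq:quad} and the matrix bounds \eqref{eq:MS}, and we have corrected the dependence of its rate on the spectral gap. The proof never uses the block structure of the update matrices, so it also covers preconditioners that couple several agents. It would be interesting to find equally short arguments for the stochastic and asynchronous variants suggested in \cite{dish}.

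\appendices
\section{Proof of Corollary \ref{cor:primal}}\label{app:cor}
\begin{proof}
We keep the notation from the proof of Theorem \ref{thm:main}. Since $\phi(\xopt)=f(\xopt)=g(\lambda^*)$, inequality \eqref{eq:quad} gives $\Delta_\lambda^k=\phi(\xopt)-\phi(y)\ge\frac s2\|y-\xopt\|^2$. By the Cauchy--Schwarz inequality and Step 3,
\[
\|x-\xopt\|^2\le\frac{10}9\big(\|x-y\|^2+9\|y-\xopt\|^2\big)\le\frac{20}{9s}\Delta^k\le\frac{20}{9s}(1-\rho)^k\Delta^0.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Only \eqref{eq:square} changes. Put $\theta=\ua s^2/15$, $T=S/\theta$, and $e=x-y$. By \eqref{eq:MS}, we have $0\preceq T\preceq I$ and $6\theta/s\le1/5$. Since $Tx=(e+Ty)-(I-T)e$,
\[
\frac{6\theta}s\|Tx\|^2\le\frac25\|e+Ty\|^2+\frac25\|(I-T)e\|^2\le4\|e+Ty\|^2+\|e\|_{I-T}^2.
\]
Substituting $x=y+e$ in the definition of $R$, we get
\[
\frac R\theta=\|e\|_T^2-8\langle e,Ty\rangle-9\|y\|_T^2+\frac{6\theta}s\|Tx\|^2\le5\|e\|^2-\langle(9T-4T^2)y,y\rangle.
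\]
The matrix $T$ vanishes on the null space of $W$. Its eigenvalues on the range of $W$ lie in $[\tau,1]$, where $\tau=\ub\sigma^2/\theta$, and $\tau\le\sigma^2/4$ by \eqref{eq:steps}. The function $9t-4t^2$ increases on $[0,1]$, so
\[
9T-4T^2\succeq(9-4\tau)\tau\Pi\succeq(9-\sigma^2)\tau\Pi.
\]
Therefore
\[
R\le\frac{\ua s^2}3\|x-y\|^2-(9-\sigma^2)\ub\sigma^2\|\Pi y\|^2,
\]
and Step 3 gives the factor $18-2\sigma^2$ in place of $10$.

The resulting rate is at least $\rho_0$ when $18\sigma-2\sigma^3\ge1$. The left side is concave on $[0,2]$ and exceeds $1$ at $\sigma=0.0556$ and at $\sigma=2$, so the condition holds on all of $[0.0556,2]$. Since \eqref{eq:oldsteps} implies \eqref{eq:steps}, the second claim follows.
\end{proof}

\end{document}
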